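# A STRONGLY POLYNOMIAL REDUCTION OF SEPARABLE CONVEX QUADRATIC TO LINEAR OPTIMIZATION OVER POLYHEDRA WITH SMALL INTEGER NORMALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least 2-norm solution of a linear program is the solution of a separable quadratic program over the same polyhedron. We show that such quadratic programs can in turn be solved exactly by linear optimization over that polyhedron, in a number of steps that does not depend on the weights, the costs, the right-hand side or the number of constraints.

Let $X=\{x\in R^n: Ax\le b\}$ be nonempty, where $A$ has integer entries of absolute value at most a given $\Delta$. Suppose that $X$ is known only through an oracle that returns a maximizer of a linear function or a direction of unboundedness. Then every separable convex quadratic function with rational coefficients can be minimized over $X$ with a number of arithmetic operations and oracle calls polynomial in $n$ and $\log\Delta$. The reduction is strongly polynomial when $\log\Delta$ is polynomial in $n$.

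This gives strongly polynomial algorithms for submodular flows with separable convex quadratic costs, and for weighted projection on matching and matroid intersection polytopes. The least 2-norm solution of a solvable linear program over $X$, and the largest perturbation parameter that yields it, are computed within the same kind of bound.

AMS Subject Classifications: 90C05, 90C20, 90C27

Key Words: Least 2-norm solution, Separable quadratic programming, Strongly polynomial algorithms, Submodular flows

## SIGNIFICANCE AND EXPLANATION

Many linear programs have too many constraints to be written down, and yet are solved quickly by special methods. If the constraint coefficients are integers of moderate length, any such method can be turned into an exact method for separable convex quadratic costs. The number of steps is independent of all the other numerical data. The construction uses the ellipsoid method and lattice basis reduction, so its interest is theoretical.

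## 1. INTRODUCTION

It is known from [1] and [2] that a sufficiently small quadratic perturbation of a solvable linear program selects its least 2-norm solution. Lucidi [3] described this solution by a linear system on the active constraints and gave a criterion for recognizing it. He also proposed a finite algorithm under linear independence and strict complementarity assumptions. His analysis gives no bound on the number of steps, and his formula for the admissible perturbation involves the unknown solution.

We ask how much the perturbation costs. If linear functions can be maximized over a polyhedron, can the active constraints of a separable quadratic program be found in a number of steps that is independent of the objective and of the right-hand side?

For linear objectives there are two classical results of this kind. Tardos [4] solved explicit linear programs in a number of operations that depends only on the matrix. Frank and Tardos [5] removed the dependence on the cost for polyhedra given by an oracle.

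For quadratic objectives, Granot and Skorin-Kapov [6] obtained a bound that still depends on the quadratic coefficients. Hochbaum and Shanthikumar [7] reduced separable convex programs to linear programs whose number depends on the required accuracy. Strongly polynomial algorithms for arbitrary weights are known for base polytopes, through the work of Fujishige [8], and for network flows, by Végh [9]. The closest result to ours is that of Cui, Li and Miao [10], who extend Tardos's theorem to separable convex quadratic programs with an explicitly given matrix.

The bound in [10] grows with the number of constraints, as does the recent strongly polynomial bound for explicit linear programs in [11]. Such bounds are exponential for the matching polytope, even if auxiliary variables are allowed [12]. For submodular flows with convex costs there is a weakly polynomial algorithm [13], but we know of no earlier strongly polynomial one for quadratic costs.

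We prove the quadratic counterpart of the Frank–Tardos theorem, and we allow an arbitrary right-hand side. If the constraint matrix is integer with entries bounded by $\Delta$, a linear optimization oracle suffices to minimize any separable convex quadratic function in a number of steps polynomial in $n$ and $\log\Delta$ (Theorem 3). The polyhedron may be unbounded or degenerate, and some weights may be zero. The kind of oracle matters: with a separation oracle, a bound in terms of a condition number of the matrix alone is impossible already for linear programs [14].

The main idea is to approximate the dual program by a piecewise linear one. In the dual space, the weights and the right-hand side affect only the slopes of the pieces. The breakpoints are rational points of short length, and such a function can be minimized exactly whatever its slopes are. One minimization at the right scale reveals one new equation satisfied by all the solutions.

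Several ingredients are borrowed. Piecewise linear approximation combined with proximity comes from [7], and the circuit arguments go back to [15]. The use of a linear system on the known equations to choose the next scale appears in [9]. The exact minimization is the technique used for submodular functions in [16] and developed in [17]. The rounding step is the first step of the algorithm of [5].

Section 2 states the problem and the results that we quote. Section 3 studies normal cones and support functions. Section 4 gives a stopping criterion and shows how to obtain a new equation when the criterion fails. Section 5 contains the algorithm and its consequences.

The notation is as follows. $A_i$ is row $i$ of $A$, $E$ is the identity matrix, and $x_S$ is the subvector of $x$ with indices in $S$. The 2-norm is $\|\cdot\|$. For a polyhedron $P$ and $x\in P$, $T_P(x)$ is the cone of feasible directions at $x$, and its polar $N_P(x)$ is the normal cone. The support function is $h_P(z)=\sup\{z^Tx:x\in P\}$, and $P^z$ is the set of maximizers. Thus $x\in P^z$ if and only if $z\in N_P(x)$, and $P^z$ is empty exactly when $h_P(z)=+\infty$. A vector $u$ *conforms* to $v$ if $u_jv_j>0$ whenever $u_j\ne0$. The *length* of a rational number or vector is the length of its binary encoding in lowest terms.

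## 2. PROBLEM FORMULATION

Let $\mathcal P(\Delta)$ be the class of nonempty polyhedra $\{x\in R^n:Ax\le b\}$ with $A$ integer, $|A_{ij}|\le\Delta$ and $b$ rational. Here $\Delta\ge 1$ is an integer and the number of rows is arbitrary. Nonempty faces of these polyhedra belong to the same class. For $X\in\mathcal P(\Delta)$ we consider

$$\text{Max } c^Tx\quad\text{s.t. } x\in X \tag{1}$$

and

$$\text{Min } f(x):=\tfrac12x^TDx-c^Tx\quad\text{s.t. } x\in X, \tag{2}$$

where $D=\mathrm{diag}(d)$, $d\ge0$, and $c,d$ are rational. We put

$$J:=\{j:d_j>0\},\qquad \kappa:=(n\Delta)^n .$$

The algorithm receives $n,\Delta,c,d$, but neither $A$ nor $b$. It may call a *linear oracle*. Given an integer vector $w$, the oracle returns a rational point of $X^w$, or a rational $r$ with $Ar\le0$ and $w^Tr>0$. Rational objectives are scaled to integer ones.

A number or vector is *short* if its length is bounded by a fixed polynomial in $n$ and $\log\Delta$. A deterministic computation is *efficient* if:

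i) the number of additions, subtractions, multiplications, divisions, comparisons and oracle calls is polynomial in $n$ and $\log\Delta$;

ii) the oracle is called only on short vectors;

iii) all numbers have length polynomial in $n$, $\log\Delta$ and the lengths of the input and of the oracle's answers.

We use three published results.

**(FT)** [5]. Given $s\in Q^n$ and an integer $M\geq 1$, one can find an integer vector $\tilde s$ such that $\tilde s^Tg$ and $s^Tg$ have the same sign for all integer $g$ with $\|g\|_1\le M$. The length of $\tilde s$ and the number of operations are polynomial in $n$ and $\log M$. The intermediate numbers have length polynomial in that of the input.

**(LLL)** [18]. Given $\alpha\in Q^n$ and a rational $\theta\in(0,1)$, one can find in polynomial time an integer vector $w$ and an integer $\tau$ with $\|\tau\alpha-w\|_\infty\le\theta$ and $1\le\tau\le2^{n^2}\theta^{-n}$.

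**(GLS)** [16, Sections 6.4 and 6.5]. Let $P\subseteq R^n$ be defined by inequalities of length at most a given $\nu$. Suppose that a separation oracle, asked about a rational $z$, confirms $z\in P$ or returns $a$ with $a^Tz'<a^Tz$ for all $z'\in P$. Suppose also that its answers have length polynomial in $n$, $\nu$ and the length of $z$. Then one can decide whether $P$ is empty in oracle-polynomial time. In particular, the number and the length of the questions are polynomial in $n$ and $\nu$. For nonempty $P$ one can also implement a linear oracle in time polynomial in $n$, $\nu$ and the length of the objective, with a vertex as the answer when $P$ is bounded.

REMARK 1. In the linear case, (FT) replaces the objective by a short one that has the same optimal face for every $X$. No such replacement exists for (2).

To see this, suppose that two positive pairs $(d,c)$ and $(\tilde d,\tilde c)$ place the solution in the relative interior of the same face whenever $A$ and $b$ have entries in $\{0,\pm1\}$. The halfspaces $x_i\le x_j$ show that the two pairs satisfy the same equations $c_i/d_i=c_j/d_j$. The half-lines from $v\in\{0,E_i^T\}$ in the directions $\pm g$, $g\in\{0,\pm1\}^n$, show that they satisfy the same equations $g^T(Dv-c)=0$. If every variable has a twin with equal data, it follows that the relations $c_i=c_j$, $c_i=2c_j$ and $d_i=c_j$ between different pairs of twins are preserved.

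Now take twins with data $(d_j,c_j)$ equal to $(1,1)$, $(1,t_l)$ and $(t_l,t_l^2)$, where $t_l=2^{2^l}$ and $l=0,\dots,k$. The preserved relations force $\tilde c$ to be proportional to $c$. Hence $\tilde c$ has length at least $2^k$, while $n=4k+6$.

## 3. PROPERTIES OF NORMAL CONES AND SUPPORT FUNCTIONS

We begin with some standard facts.

PROPOSITION 1. Let $P=\{x:Ax\le b\}\in\mathcal P(\Delta)$.

a) Each cone $T_P(x)$ is generated by integer vectors $g$ with $\|g\|_\infty\le\kappa$. Hence $N_P(x)$ is defined by the corresponding inequalities $g^Tz\le0$.

b) Every pair $(\mu,w)$ with $w=A^T\mu$ is a sum $\sum_l\lambda_l(\mu^l,w^l)$ with $\lambda_l>0$. Here each $(\mu^l,w^l)$ is integer, conforms to $(\mu,w)$, and satisfies $w^l=A^T\mu^l$ and $\|w^l\|_\infty\le\kappa$.

c) Let $p$ be integer and $F=P^p\neq\emptyset$. If $\|z\|_\infty\le R$ and $\Lambda>n\kappa R$, then $P^{\Lambda p+z}=F^z$.

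PROOF. Every square submatrix of $[A^T,-E]$ has order at most $n$. Its determinant is therefore at most $\kappa$ in absolute value.

a) Apply Cramer's rule to the extreme rays of the intersections of $T_P(x)$ with the orthants.

b) The pairs in the kernel of $[A^T,-E]$ that conform to $(\mu,w)$ form a pointed cone. Its extreme rays are kernel vectors of minimal support, and Cramer's rule applies to them.

c) Let $x\in P$, and let $g$ range over the generators in a). The number $p^Tg$ is an integer and $|z^Tg|<\Lambda$. So $(\Lambda p+z)^Tg\le0$ holds for all $g$ exactly when $p^Tg\le0$ for all $g$, and $z^Tg\le0$ for those $g$ with $p^Tg=0$. The first condition says that $x\in F$. In that case the $g$ with $p^Tg=0$ generate $T_F(x)$, and the second condition says that $x\in F^z$. ∎

The next estimate involves neither $b$ nor the number of rows, and it uses only the signs of $x'-x$. For this reason the weights will not enter our bounds.

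PROPOSITION 2. Let $P\in\mathcal P(\Delta)$, $x,x'\in P$, $y\in N_P(x)$, $y'\in N_P(x')$ and $\delta\ge0$. Suppose that

$$(x'_j-x_j)(y'_j-y_j)<0\quad\text{whenever } |y'_j-y_j|>\delta .$$

Then $\|y'-y\|_\infty\le n\kappa\delta$.

PROOF. Write $y=A^Tu$ and $y'=A^Tu'$, where $u,u'\ge0$ are supported on the constraints active at $x$ and $x'$ respectively. Decompose $(u'-u,y'-y)$ as in Proposition 1 b).

If $\mu^l_i>0$, then $u_i'>0$ and $A_ix'=b_i\ge A_ix$. If $\mu^l_i<0$, then $u_i>0$ and $A_ix=b_i\ge A_ix'$. Therefore

$$(w^l)^T(x'-x)=(\mu^l)^TA(x'-x)\ge0 .$$

Let $I=\{j:|y_j'-y_j|\le\delta\}$. A nonzero $w^l$ that vanishes on $I$ would make this product negative, because $w^l$ conforms to $y'-y$. So each nonzero $w^l$ has $|w^l_j|\ge1$ for some $j\in I$. It follows that

$$\sum_{l:\,w^l\ne0}\lambda_l\le\sum_{j\in I}\sum_l\lambda_l|w_j^l|=\sum_{j\in I}|y'_j-y_j|\le n\delta .$$

Since $\|w^l\|_\infty\le\kappa$, the bound follows. ∎

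A *$K$-cell* is a polytope defined by inequalities whose coefficients and right-hand sides are integers of absolute value at most $K$. The following is essentially known [16], [17]. We prove it in the form that we need.

PROPOSITION 3. Let $\Psi:R^n\to R\cup\{+\infty\}$ be convex. Suppose that its domain is a union of $K$-cells, on each of which $\Psi$ is affine. Suppose that a subroutine, given a rational $z$, returns one of the following rational answers:

- the finite value $\Psi(z)$ and a subgradient $s$;
- the information that $\Psi(z)=+\infty$, and an $s$ with $s^T(z'-z)<0$ for all $z'$ in the domain.

Then one can find a minimizer or conclude that the domain is empty. The number of operations and calls, and the lengths of the questions and of the minimizer, are polynomial in $n$ and $\log K$. They do not depend on the lengths of the answers.

PROOF. If the domain is nonempty, let $z^\circ$ be the lexicographically smallest minimizer. It is a vertex of a $K$-cell, so its length has a known bound polynomial in $n$ and $\log K$.

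Given $z$, use this bound to choose $M$ such that any possible $z^\circ-z$ is a positive multiple of an integer vector $g$ with $\|g\|_1\le M$. We can take $\log M$ polynomial in $n$, $\log K$ and the length of $z$. Call the subroutine at $z$, round $s$ to $\tilde s$ by (FT), and put

$$a(z):=(M+1)^n\tilde s+\sum_{j=1}^n(M+1)^{n-j}E_j^T\neq 0 .$$

Let $z\ne z^\circ$. Then $s^Tg\le0$. If $s^Tg=0$, then $s$ is a subgradient and $\Psi(z^\circ)\ge\Psi(z)$. In that case $z$ is a minimizer, and so $g$ is lexicographically negative. In both cases the integer sequence $(\tilde s^Tg,g_1,\dots,g_n)$ is lexicographically negative. Hence $a(z)^T(z^\circ-z)<0$.

Run the emptiness test of (GLS), with $\nu$ large enough to describe any possible $\{z^\circ\}$. Answer every question $z$ by $a(z)$. These are correct answers for the empty polyhedron, so the test stops in polynomial time and declares emptiness. If $z^\circ$ exists and is never asked, the same answers are correct for $\{z^\circ\}$, and the test would be wrong for that polyhedron. Thus $z^\circ$ is among the questions.

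We return a question of least finite value, or declare the domain empty if there is none. The answers of the subroutine are used only in (FT) and in this final comparison. ∎

Let $\psi$ be the piecewise linear function that agrees with $t^2/2$ at the integers. It is convex, and

$$\partial\psi(t)\subseteq[t-\tfrac12,\,t+\tfrac12]. \tag{3}$$

PROPOSITION 4. Let $p$ be a short integer vector with $F=X^p\ne\emptyset$, and let $\xi\in Q^n$. Each of the following can be done efficiently.

a) Given rationals $\gamma_j\ge0$ and a box with short integer bounds, find a short minimizer over the box of

$$h_F(z)-\xi^Tz+\sum_j\gamma_j\psi(z_j),$$

together with its value, or find that $h_F=+\infty$ on the box.

b) Given $S$ such that $G=\{x\in F:x_S=\xi_S\}$ is nonempty, find a point of $G$. If a prescribed coordinate is bounded above on $G$, the point can be chosen to maximize it.

c) Decide whether (2) has a solution.

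PROOF. a) The domain of $h_F$ is the union of the cones $N_F(x)$, and $h_F(z)=z^Tx$ on $N_F(x)$. Intersect these cones with the box and with the unit cubes of the integer grid. By Proposition 1 a) we obtain $K$-cells, with $K$ short, on which the function is affine.

It remains to provide the subroutine of Proposition 3. A point outside the box is separated by a violated bound. For $z$ in the box, call the oracle at $\Lambda p+z$, where $\Lambda=n\kappa R+1$ and $R$ bounds the max-norm on the box.

If the oracle returns a point $x$, then $x\in F^z$ by Proposition 1 c). So $h_F(z)=z^Tx$, and $x$ is a subgradient of $h_F$ at $z$. The other terms of the function are explicit.

If it returns a direction $r$, then $h_F(z)=+\infty$. For every $z'$ in the box with $h_F(z')<+\infty$, Proposition 1 c) gives $(\Lambda p+z')^Tr\le0<(\Lambda p+z)^Tr$. So we may take $s=r$.

b) We first record a bound. For an integer vector $a$, every nonempty face of

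$$\{z\in N_F(x): z_j=a_j \text{ for } j\notin S\}$$

contains a point with

$$\|z\|_\infty\le(n\kappa)^{n+1}\|a\|_\infty . \tag{4}$$

This follows from Proposition 1 a) and Cramer's rule.

Let $k\notin S$ and $a=\pm E_k^T$. Linear programming duality gives

$$\sup_{x\in G}a^Tx=\inf\{h_F(z)-\xi_S^Tz_S: z_j=a_j\text{ for }j\notin S\},$$

and the infimum is attained if it is finite. By (4), part a) computes it. We thus know both ends of the range of $x_k$ on $G$.

Reset $\xi_k$ to the upper end if it is finite, otherwise to the lower end if that is finite, and otherwise to $0$. Add $k$ to $S$ and repeat. We treat the prescribed coordinate first. Each new $\xi_k$ is a linear combination, with short coefficients, of the earlier ones and of one oracle answer. The lengths therefore stay polynomial through the at most $n$ steps.

c) A feasible convex quadratic program (2) is solvable if and only if $c^Tr\le0$ on the cone $\{r:Ar\le0,\ r_J=0\}$. By Proposition 1 a), we may replace $c$ in this test by the short vector $\tilde c$ given by (FT) with $M=n\kappa$. By Farkas' lemma, the test succeeds exactly when $h_X(z)<+\infty$ for some $z$ with $z_j=\tilde c_j$ for all $j\notin J$. This is decided by (4) and part a), with $p=0$. ∎

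## 4. PERTURBATION OF THE DUAL PROGRAM

We fix the short constants

$$\theta:=\frac1{4n\kappa},\qquad \Omega:=2^{n^2}\theta^{-n},\qquad \chi:=(n\Omega)^n,\qquad \Gamma:=10n^6\kappa^2\Omega\chi .$$

Throughout this section we assume the following.

**(A)** $p$ is a short integer vector, and $f$ attains its minimum on $F=X^p\neq\emptyset$. The integer matrix $B$, possibly empty, has linearly independent rows and entries of absolute value at most $\Omega$. The vector $Bx$ has a constant value $q$ on $F$.

One oracle call gives a point of $F$, and hence $q$. We set

$$W:=\{x:Bx=q\},\qquad V:=\{v:Bv=0\},\qquad V_0:=\{v\in V:Dv=0\}.$$

Let $\Pi$ be the orthogonal projection on $V$. Let $e$ be the orthogonal projection of $c$ on $V_0$, so that $e_J=0$. Since $c-e$ is orthogonal to $V_0$, the function $f(x)+e^Tx$ has a minimizer $\hat x$ on $W$. We find one from the linear system

$$B\hat x=q,\qquad c-e-D\hat x\in V^\perp . \tag{5}$$

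For $D=E$ and $c=0$ this gives $\hat x=B^T(BB^T)^{-1}q$, the formula of [3].

Let $x^*$ be any minimizer of $f$ on $F$, and define

$$z^*:=e-D(x^*-\hat x),\qquad t:=\Pi z^* . \tag{6}$$

All minimizers have the same $Dx^*$, so $z^*$ and $t$ do not depend on the choice of $x^*$. We have $c-Dx^*\in N_F(x^*)$, and the linear functions given by $V^\perp$ are constant on $F$. By (5), therefore,

$$z^*\in N_F(x^*)\ \text{ and }\ t\in N_F(x^*)\quad\text{for every minimizer }x^*. \tag{7}$$

The vector $z^*$ is unknown, but we can estimate its size. For $i\in J$ let $S_i:=\{k:d_k\ge d_i\}$, and put

$$\rho_i:=-\min\{h_F(z)-\hat x^Tz:\ \|z\|_\infty\le1,\ z_k=0\text{ for }k\notin S_i\}\ \ge 0,$$

$$\eta:=\max\Big\{\|e\|_\infty,\ \max_{i\in J}d_i\rho_i\Big\}. \tag{8}$$

The inner maximum is omitted if $J$ is empty. By Proposition 4 a), $\eta$ can be computed efficiently.

THEOREM 1. Assume (A). Then:

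a) $\eta/n\le\|z^*\|_\infty\le n\kappa^2\eta$.

b) $\|t\|_\infty\ge\eta/(2n^3\chi)$.

c) If $\eta=0$, the set of minimizers of $f$ on $F$ is $\{x\in F:x_J=\hat x_J\}$.

PROOF. a) Outside $J$ we have $z^*_j=e_j$, so $\|e\|_\infty\le\|z^*\|_\infty$. Since $h_F(z)\ge z^Tx^*$,

$$\rho_i\le\sum_{k\in S_i}|x_k^*-\hat x_k|=\sum_{k\in S_i}\frac{|z_k^*|}{d_k}\le\frac{n\|z^*\|_\infty}{d_i}.$$

This proves the first inequality.

For the second, we claim that some $x'\in F$ satisfies

$$d_k|x_k'-\hat x_k|\le\kappa\eta\quad\text{for all }k\in J. \tag{9}$$

Write $F=\{x:A'x\le b'\}$, with $A'$ integer and bounded by $\Delta$. If the claim fails, Farkas' lemma gives $\mu\ge0$ such that $w=A'^T\mu$ is supported on $J$ and

$$\mu^Tb'-w^T\hat x+\sum_{k\in J}|w_k|\frac{\kappa\eta}{d_k}<0 . \tag{10}$$

The left side is additive over the decomposition of Proposition 1 b). We may therefore assume that $w$ is integer and $\|w\|_\infty\le\kappa$. Also $w\ne0$, because $F$ is nonempty.

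Let $i$ have the least weight in the support of $w$. Then $w/\kappa$ is feasible in the definition of $\rho_i$, and

$$\mu^Tb'-w^T\hat x\ge h_F(w)-w^T\hat x\ge-\kappa\rho_i\ge-\frac{\kappa\eta}{d_i}.$$

Since $|w_i|\ge1$, this contradicts (10). The claim is proved.

Now compare $0\in N_F(x')$ with $z^*\in N_F(x^*)$. If $|z_j^*|>\kappa\eta$, then $j\in J$. By (9), the number

$$d_j(x_j^*-x_j')=-z_j^*-d_j(x_j'-\hat x_j)$$

is then nonzero and has the sign opposite to that of $z_j^*$. Proposition 2 with $\delta=\kappa\eta$ gives $\|z^*\|_\infty\le n\kappa^2\eta$.

b) Put $v=x^*-\hat x\in V$. The vector $Dv$ is orthogonal to $V_0$. So $e$ is the projection of $z^*$, and hence of $t$, on $V_0$. In particular $\|t-e\|\le\|t\|$.

The vector

$$y:=z^*-t=-Dv+(e-t)$$

belongs to $V^\perp=N_V(v)$. If $|y_j|>\|t\|$, then $v_jy_j<0$. We apply Proposition 2 to $V\in\mathcal P(\Omega)$, with $y\in N_V(v)$ and $0\in N_V(0)$. It gives $\|y\|_\infty\le n\chi\|t\|$. Consequently

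$$\eta/n\le\|z^*\|_\infty\le 2n\chi\|t\|\le2n^2\chi\|t\|_\infty .$$

c) If $\eta=0$, then $e=0$, and $z^*=0$ by a). So every minimizer has $x^*_J=\hat x_J$. Conversely, let $x\in F$ and $x_J=\hat x_J$. Then $c-Dx\in V^\perp$ by (5), so $x$ minimizes $f$ on $W\supseteq F$. ∎

Part b) is a form of the uniform boundedness of scaled projections [19]. It ensures that a good approximation of $z^*$ contains information beyond the equations already known.

Suppose now that $\eta>0$. After a shift by the vector in (5), the dual of the problem of minimizing $f$ on $F$ is

$$\text{Min } h_F(z)-\hat x^Tz+\sum_{j\in J}\frac{z_j^2}{2d_j}\quad\text{s.t. } z_j=e_j,\ j\notin J,$$

and $z^*$ solves it. We take $\delta:=\eta/\Gamma$ as the unit, replace the squares by $\psi$, and relax the equations to intervals of the grid. The perturbed dual program is

$$\text{Min } h_F(\zeta)-\hat x^T\zeta+\sum_{j\in J}\frac{\delta}{d_j}\psi(\zeta_j)\quad\text{s.t. } \lfloor e_j/\delta\rfloor\le\zeta_j\le\lfloor e_j/\delta\rfloor+1,\ j\notin J. \tag{11}$$

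THEOREM 2. Assume (A) and $\eta>0$. Then:

a) Problem (11) is solvable, and every solution $\zeta$ satisfies $\|\delta\zeta-z^*\|_\infty\le n\kappa\delta$. A short solution can be found efficiently.

b) One can efficiently find an integer vector $w\notin V^\perp$, with $\|w\|_\infty\le\Omega$, such that $F^w$ contains every minimizer of $f$ on $F$.

PROOF. a) By (7), the point $z^*/\delta$ is feasible and has a finite value. The objective is closed and convex, $h_F$ is bounded below by a linear function, and $\psi$ grows quadratically. The coordinates outside $J$ are bounded. Hence a solution $\zeta$ exists.

The sum rule for subdifferentials applies, since $\psi$ is finite and the other terms and the constraints are polyhedral. It gives a point $x\in\partial h_F(\zeta)=F^\zeta$ such that

$$-d_j(x_j-\hat x_j)\in\delta\,\partial\psi(\zeta_j)\quad\text{for }j\in J.$$

By (3) and (6),

$$|(\delta\zeta_j-z_j^*)+d_j(x_j-x_j^*)|\le\delta/2\quad\text{for }j\in J.$$

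For $j\notin J$, the constraints give $|\delta\zeta_j-z_j^*|\le\delta$. Thus $|\delta\zeta_j-z_j^*|>\delta$ implies $(x_j-x_j^*)(\delta\zeta_j-z_j^*)<0$. Proposition 2, applied to $\delta\zeta\in N_F(x)$ and $z^*\in N_F(x^*)$, gives the stated estimate.

By Theorem 1 a), all the solutions lie in the box $\|\zeta\|_\infty\le n\kappa^2\Gamma+n\kappa$. Since $|e_j/\delta|\le\Gamma$, the integer parts in (11) can be found by binary search. Proposition 4 a) then solves (11).

b) Put $\tilde t:=\delta\Pi\zeta$. By a), $\|\tilde t-t\|_\infty\le n^2\kappa\delta$. By Theorem 1 b) and the choice of $\Gamma$, we have $\|t\|_\infty\ge5n^3\kappa^2\Omega\delta$. Therefore

$$\|\tilde t\|_\infty\ge4n^3\kappa^2\Omega\delta,\qquad \frac{\|\tilde t-t\|_\infty}{\|\tilde t\|_\infty}\le\frac\theta\Omega . \tag{12}$$

The vector $\alpha:=\tilde t/\|\tilde t\|_\infty=\Pi\zeta/\|\Pi\zeta\|_\infty$ is short, because $B$ and $\zeta$ are short. So (LLL) efficiently gives integer $w$ and $\tau$ with $1\le\tau\le\Omega$ and $\|\tau\alpha-w\|_\infty\le\theta$. In particular $\|w\|_\infty\le\Omega$.

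Since $\alpha\in V$ and

$$\alpha^Tw\ge\tau\|\alpha\|^2-n\theta\ge1-n\theta>0,$$

we have $w\notin V^\perp$.

Let $\lambda=\tau/\|\tilde t\|_\infty$. By (12), $\|w-\lambda t\|_\infty\le2\theta$. Take any minimizer $x^*$, and let $g$ be one of the generators of $T_F(x^*)$ in Proposition 1 a). By (7),

$$g^Tw\le\lambda g^Tt+2\theta n\kappa\le\tfrac12 .$$

As $g^Tw$ is an integer, $g^Tw\le0$. Hence $w\in N_F(x^*)$, that is, $x^*\in F^w$. ∎

REMARK 2. The vector $w$ need not be a row of $A$. Its bound $\Omega$ depends only on $n$ and $\Delta$, because $F$ is always a face of $X$. The earlier rows of $B$ affect the accuracy $\Gamma$ but not this bound. So the lengths of the rows do not grow from one step to the next.

## 5. AN ALGORITHM WITH FINITE TERMINATION INDEPENDENT OF THE OBJECTIVE AND THE RIGHT-HAND SIDE

ALGORITHM I

Data: $n,\Delta,c,d$ and a linear oracle for $X$.

Step 0: Test the solvability of (2) by Proposition 4 c), and stop if it has no solution. Set $p=0$ and let $B$ be empty.

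Step 1: For $F=X^p$, compute $q$, $e$, $\hat x$ and $\eta$ as in (5) and (8).

Step 2: If $\eta=0$, return a point of $\{x\in F:x_J=\hat x_J\}$, found by Proposition 4 b), and stop.

Step 3: Solve (11) and compute $w$ as in Theorem 2.

Step 4: Replace $p$ by $(n\kappa\Omega+1)p+w$, append the row $w^T$ to $B$, and go to Step 1.

THEOREM 3. Let $X\in\mathcal P(\Delta)$ be given by a linear oracle, and let $c$ and $d\ge0$ be rational. Algorithm I returns an exact solution of (2), or correctly reports that (2) is unbounded below. It performs Step 4 at most $n$ times and is efficient. In particular, the number of arithmetic operations and oracle calls is polynomial in $n$ and $\log\Delta$, independently of $b$, $c$, $d$ and the number of constraints.

PROOF. A feasible convex quadratic program without a solution is unbounded below, so Step 0 is correct. Suppose that (2) is solvable. We show by induction that, at Step 1, (A) holds and the minimizers of $f$ on $F$ are exactly the solutions of (2).

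This is true at the start. By Proposition 1 c), Step 4 replaces $F$ by $F^w$. By Theorem 2 b), this face contains all the solutions. The function $w^Tx$ is constant on it, and $w^T$ is independent of the rows of $B$. Hence Step 4 occurs at most $n$ times. It follows that $\|p\|_\infty\le n\Omega(n\kappa\Omega+1)^n$ throughout, so $p$ remains short. This completes the induction.

The algorithm therefore reaches $\eta=0$, and its answer is correct by Theorem 1 c).

In Step 1, $e$ and $\hat x$ come from linear systems formed from $B$, $c$, $d$ and one oracle answer. Gaussian elimination solves them in strongly polynomial time [16, Section 1.4]. The remaining computations are efficient by Proposition 4 and Theorem 2. Only the short objects $p$ and $B$ pass from one iteration to the next, so the lengths do not accumulate. ∎

We now return to the problem of [3]. Suppose that (1) is solvable, and let $\bar x$ be its least 2-norm solution. Put

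$$\varepsilon^*:=\sup\{\varepsilon\ge0: c-\varepsilon\bar x\in N_X(\bar x)\}.$$

For $\varepsilon>0$, the point $\bar x$ solves (2) with $D=\varepsilon E$ exactly when $\varepsilon\le\varepsilon^*$. Formulas for this threshold are given in [3] under a linear independence assumption, and in [20] for polytopes.

COROLLARY 1. Let $X\in\mathcal P(\Delta)$ be given by a linear oracle, and let (1) be solvable. Then $\bar x$ and $\varepsilon^*$ can be computed efficiently.

PROOF. Run Algorithm I with $d=0$. By Theorem 1 c), its last face is the optimal set of (1). Keep $p$ and $B$, replace $f$ by $\frac12\|x\|^2$, and resume at Step 1. Assumption (A) holds, and the proof of Theorem 3 shows that the result is $\bar x$.

Let $N=N_X(\bar x)$ and $P=T_X(\bar x)\cap[-1,1]^n$. The oracle decides whether a short $z$ lies in $N$. If it does not, the returned direction $r$, or $x-\bar x$ for the returned point $x$, separates $z$ from $N$. So Proposition 3 maximizes $g^Tz$ over $z\in N\cap[-1,1]^n$ for any given $g$. This provides a separation oracle for $P$ with short answers.

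Each vertex of $P$ has a common denominator at most $\kappa$. By (FT) and (GLS), we can therefore efficiently find a vertex of $P$ that maximizes any rational objective.

The rest is Newton's method, with the analysis of Radzik and Goemans [21]. For $g\in P$ let $\alpha(g)=-c^Tg\ge0$ and $\beta(g)=-\bar x^Tg$, and put

$$\varphi(\varepsilon):=\max_{g\in P}\,[\varepsilon\beta(g)-\alpha(g)]\ge0 .$$

For $\varepsilon\ge0$, we have $\varphi(\varepsilon)=0$ exactly when $\varepsilon\le\varepsilon^*$.

Let $g_0$ be a vertex maximizing $\beta$. If $\beta(g_0)=0$, then $\varepsilon^*=+\infty$. Otherwise write $\alpha_k=\alpha(g_k)$ and $\beta_k=\beta(g_k)$. Set $\varepsilon_k=\alpha_k/\beta_k\ge\varepsilon^*$, and let $g_{k+1}$ be a vertex attaining $\varphi_k:=\varphi(\varepsilon_k)$. If $\varphi_k=0$, then $\varepsilon_k=\varepsilon^*$ and we stop.

If $\varphi_k>0$, then $\beta_{k+1}>0$ and $\varepsilon_{k+1}=\varepsilon_k-\varphi_k/\beta_{k+1}$. The inequality $\varphi_k\ge\varepsilon_k\beta_{k+2}-\alpha_{k+2}$ then reads

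$$\frac{\varphi_{k+1}}{\varphi_k}+\frac{\beta_{k+2}}{\beta_{k+1}}\le1 .$$

So, until the method stops, $\varphi_k$ and $\beta_k$ are nonincreasing, and $\varphi_k\beta_{k+1}$ falls by a factor of at least 4 at each step. The positive numbers

$$\pi_k:=\varphi_k\beta_k=\alpha_k\beta_{k+1}-\alpha_{k+1}\beta_k$$

therefore satisfy $\pi_{k+2}\le\pi_k/4$.

Multiply each $\pi_k$ by the denominators of $g_k$ and $g_{k+1}$, a factor between $1$ and $\kappa^2$. The result is an integer combination of the $n^2$ numbers $c_i\bar x_j$, with coefficients of absolute value at most $2\kappa^2$. Taking one index in every $O(\log 2\kappa)$, we obtain $\ell$ such combinations, each less than half of the preceding one. Their subset sums are distinct, so $2^\ell\le(4\ell\kappa^2+1)^{n^2}$. Hence $\ell$, and with it the number of Newton steps, is polynomial in $n$ and $\log\Delta$. Each $\varepsilon_k$ is computed directly from $c$, $\bar x$ and a short vertex, so its length is polynomial. ∎

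COROLLARY 2. Let $X$ be nonempty. For arbitrary rational $c$ and $d\ge0$, problem (2) can be solved:

a) in strongly polynomial time, if $X$ is a submodular flow polytope with finite rational capacities, whose rational submodular function is given by an evaluation oracle;

b) in strongly polynomial time, if $X$ ranges over a family of 0–1 polytopes on which linear optimization takes polynomial time, such as the matching or the matroid intersection polytopes;

c) with a number of operations and oracle calls polynomial in $n$ and $\nu$, if $X$ is defined by inequalities of length at most $\nu$ and is given by a separation oracle as in (GLS).

PROOF. a) The constraints bound the flow on each arc and the net flow into each set of nodes, so $\Delta=1$. A strongly polynomial linear oracle is given by [5], together with submodular function minimization [16].

b) By Cramer's rule we may take $\Delta=n^n$. The oracle is called only on short vectors, so its running time is bounded independently of $c$ and $d$.

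c) Take $\Delta=2^\nu$ and use the linear oracle of (GLS). ∎

With Tardos's algorithm [4] as the oracle, Theorem 3 also gives another proof of the polynomial bounds of [10] and, for quadratic flows, of [9].

Finally, several oracles can be combined with explicit constraints, and the objective need only be separable in integer linear forms.

COROLLARY 3. Let $X_1,\dots,X_k\in\mathcal P(\Delta)$ be bounded and given by linear oracles. Let $C$ and $H$ be integer matrices with at most $m$ rows and entries of absolute value at most $\Delta$. For rational $a$, $c$ and $d\ge0$, the problem

$$\text{Min } \tfrac12\sum_id_i(H_ix)^2-c^Tx\quad\text{s.t. } x\in X_1\cap\dots\cap X_k,\quad Cx\le a$$

can be solved exactly, or found infeasible, with a number of operations and oracle calls polynomial in $n$, $m$, $k$ and $\log\Delta$. All numbers have polynomial length.

PROOF. The polyhedron

$$Y=\{(x^1,\ x^2-x^1,\dots,\ x^k-x^1,\ Cx^1+s):\ x^l\in X_l,\ s\ge0\}$$

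has integer normals bounded by $\Delta$. It has a linear oracle, because a linear objective on $Y$ separates in $x^1,\dots,x^k,s$.

The feasible set $Z$ is the section of $Y$ on which the blocks after the first equal $(0,\dots,0,a)$. Theorem 3 decides whether $Z$ is empty, by minimizing the squared distance of these blocks from the prescribed values.

Suppose that $Z$ is nonempty. To maximize a short integer $w$ on $Z$, adjoin the coordinate $w^Tx^1$ to $Y$. This keeps the normals short. Then apply Proposition 4 b), with the new coordinate as the prescribed one. We obtain a linear oracle for $Z$, and hence for $\{(x,Hx):x\in Z\}$. On this last polytope the objective is separable, and Theorem 3 applies. ∎

REMARK 3. Corollary 3 covers every rational symmetric diagonally dominant Hessian with nonnegative diagonal. Such a quadratic form is a nonnegative combination of the squares $x_i^2$ and $(x_i\pm x_j)^2$. We make no claim for an arbitrary positive semidefinite Hessian, for which the sign condition of Proposition 2 need not hold.
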